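Claude

*Autonomous unpublished manuscript*

TECHNICAL NOTE

# Lost Sales with Stochastic Lead Times: A Short Proof of Convexity for Base-Stock Policies in Kaplan's Model

We study a periodically reviewed inventory that is run with base-stock level $S$, starts with $S$ units on hand, loses unmet demand, and receives its orders in sequence after random delays. Janakiraman and Roundy (2004) proved that, under Kaplan's lead-time model, the expected discounted sum of linear holding and lost-sales costs is convex in $S$ for every demand sequence. We give a short, self-contained proof of this theorem with no added hypotheses. The cost is an affine function minus a weighted sum of cumulative orders, and cumulative orders are concave. Each weight is independent of the quantity it multiplies, and its mean is nonnegative because the probabilities of disjoint events sum to at most one. The same identity gives their sample-path theorem for the case in which holding costs are charged only on the inventory position.

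*Subject classifications:* inventory/production: lost sales; base-stock policies; stochastic lead times; convexity.

## 1. Introduction

A single stocking point faces random demand and loses whatever it cannot supply at once. In each period it restores its inventory position to a fixed level $S$, which amounts to reordering the previous period's sales. Lead times are random, and no order overtakes an earlier one. The system starts with $S$ units on hand and nothing on order, and all costs are linear.

Janakiraman and Roundy (2004), henceforth JR, proved two convexity theorems for this system. If holding costs are charged only on the inventory position, the discounted cost is convex in $S$ on every sample path (their Theorem 5). If stock on hand is also charged, sample-path convexity can fail, but the expected cost is convex when lead times follow the model of Kaplan (1970). The latter result, their Theorem 8, is the main theorem of their paper.

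We obtain both theorems from one identity. Let $Q_t(S)$ be the total quantity ordered through period $t$. A one-line recursion shows that $Q_t$ is concave, and collecting terms gives

$$\text{cost}=\text{affine function of }S-\sum_t w_tQ_t(S).$$

The weight $w_t$ can be negative only if order $t$ remains the most recently delivered order for more than one period. In Kaplan's model, the number of such periods is independent of $Q_t$ and has mean at most one. This is the whole argument.

## 2. Motivation and Literature Survey

Convexity makes the best base-stock level easy to find. Downs et al. (2001) established it for constant lead times, and JR extended it to random lead times. Work on learning base-stock levels from data, such as Agrawal and Jia (2019) and Amiri et al. (2026), relies on the property and cites JR for its proof.

JR's argument is the closest to ours, and it has two substantial steps. Their Lemma 3 shows that every sum of orders with nonnegative, decreasing weights is concave. Its induction must range over all such weight sequences, because the inductive step changes the weights. Their Lemma 6 treats the stock on hand before demand. It charges each order for the random interval that the order spends in transit, truncated at the horizon, factors the expectation, and checks that the expected charges decrease so that Lemma 3 applies. Two corollaries then convert these lemmas into statements about the three cost terms.

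Writing the cost itself in cumulative orders removes most of this work. Our induction carries no weights, and the three cost terms are handled together. The monotonicity check is replaced by the fact that a probability is at most one. The proof of the main theorem never uses the distribution of a lead time.

Several ingredients are borrowed. Our Lemma 1 is the unit-weight case of JR's Lemma 3. We prove it directly but, as they do, by taking a minimum of concave functions. The idea of using the independence of past orders from future supply is also theirs. Minimum recursions for cumulative flows are standard for queues and event graphs (Baccelli et al. 1992), and Meester and Shanthikumar (1990) used such recursions to prove concavity of throughput. The count in (4.6) below is an elementary instance of the mass-transport principle (Lyons and Peres 2016, Chapter 8).

JR mention a second proof of their Lemma 3, suggested by a referee and recorded in Janakiraman and Roundy (2002). We have seen neither that report nor the proof in Downs et al. (2001), and we claim no novelty for the recursion in Lemma 1. As JR describe them, neither work treats the cost of stock on hand under random lead times. Our contribution is the treatment of that cost, together with the other two, through (4.2) and (4.6). None of the proofs below relies on a cited result.

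## 3. Problem Definition

We use JR's model and notation. Periods are numbered $0,1,\ldots,N$, and the base-stock level is $S\ge0$. The demand in period $n$ is $D_n\ge0$. The order placed in period $t$ has size $q_t$ and arrives in period $t+L(t)$, where $L(t)$ is a nonnegative integer. Demands and lead times do not depend on $S$. Initially there are $S$ units on hand and none on order, so $q_0=0$. Monotonicity is always meant weakly.

**Assumption 1.** *The arrival time $t+L(t)$ is increasing in $t$.*

This assumption is in force throughout. Let $\lambda_n$ be the largest $t\ge1$ with $t+L(t)\le n$, and let $\lambda_n=0$ if there is no such $t$. Then $0\le\lambda_n\le n$. Period $n$ proceeds as follows.

1. The order $q_n$ brings the inventory position to $S$.
2. Deliveries are received. The orders still outstanding are those placed after period $\lambda_n$, so the stock on hand is $x_n=S-\sum_{\lambda_n<t\le n}q_t$.
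3. Demand occurs, and $y_n=\min(D_n,x_n)$ units are sold. The next order is $q_{n+1}=y_n$.

The period ends with inventory position $\pi_n=S-y_n$, stock on hand $i_n=x_n-y_n$, and lost sales $l_n=D_n-y_n$. Given cost rates $h_1,h_2,p\ge0$ and a discount factor $0<\alpha\le1$, the total cost is

$$C_N(S)=\sum_{n=0}^N\alpha^n\,(h_1\pi_n+h_2i_n+p\,l_n). \tag{3.1}$$

## 4. Analytical Results

In §4.1 we fix the demands and lead times and express the cost through cumulative orders. In §4.2 we average that expression over the lead times.

### 4.1. Sample-Path Results

Put $Q_t=q_0+\cdots+q_t$. Thus $Q_0=0$, $y_n=Q_{n+1}-Q_n$, and $x_n=S+Q_{\lambda_n}-Q_n$.

**Lemma 1.** *On every sample path, each $Q_t$ is concave in $S$.*

**Proof.** Adding $Q_n$ to both sides of $y_n=\min(D_n,x_n)$ gives

$$Q_{n+1}=\min\,(D_n+Q_n,\ S+Q_{\lambda_n}). \tag{4.1}$$

Since $\lambda_n\le n$ and a minimum of concave functions is concave, the claim follows by induction from $Q_0=0$. □

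The three quantities in (3.1) have a common form:

$$\pi_n=S+Q_n-Q_{n+1},\qquad i_n=S+Q_{\lambda_n}-Q_{n+1},\qquad l_n=D_n+Q_n-Q_{n+1}.$$

Substituting them into (3.1) and collecting the coefficient of each $Q_t$, we obtain

$$C_N(S)=A(S)-\sum_{t=1}^{N+1}w_t\,Q_t(S), \tag{4.2}$$

where $A(S)=\sum_{n=0}^N\alpha^n\big((h_1+h_2)S+pD_n\big)$ is affine and

$$w_t=(h_1+p)\Big(\alpha^{t-1}-\alpha^t\,\mathbf 1\{t\le N\}\Big)+h_2\Big(\alpha^{t-1}-\sum_{n=t}^N\alpha^n\,\mathbf 1\{\lambda_n=t\}\Big).$$

The weights do not depend on $S$. Let $T_t=\sum_{n=t}^N\mathbf 1\{\lambda_n=t\}$ be the number of periods in which order $t$ is the latest one delivered; in particular, $T_{N+1}=0$. Because $\alpha^n\le\alpha^{t-1}$ for $n\ge t$,

$$w_t\ \ge\ h_2\,\alpha^{t-1}(1-T_t). \tag{4.3}$$

**Theorem 2** (JR, Theorem 5). *Under Assumption 1, if $h_2=0$, then $C_N(S)$ is convex in $S$ on every sample path of demands and lead times.*

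**Proof.** By (4.3), every $w_t$ is nonnegative. Apply Lemma 1 to (4.2). □

### 4.2. The Kaplan Lead-Time Model

In Kaplan's model, each period $n$ has a random threshold $\rho_n$, and all outstanding orders of age at least $\rho_n$ are delivered in that period. We use JR's formulation.

**Assumption 2.** *For $n\ge1$, $\lambda_n=\max(\lambda_{n-1},\,n-\rho_n)$, where $\rho_1,\rho_2,\ldots$ are independent and identically distributed on the nonnegative integers.*

We can now prove the main theorem.

**Theorem 3** (JR, Theorem 8). *Under Assumptions 1 and 2, for every fixed demand sequence, all $h_1,h_2,p\ge0$, and all $0<\alpha\le1$, the expected cost $E[C_N(S)]$ is convex in $S$.*

**Proof.** We have $\lambda_n=\max(0,\,1-\rho_1,\ldots,n-\rho_n)$. For $1\le t\le n$, the entries that precede $t-\rho_t$ are smaller than $t$, so

$$\lambda_n=t\quad\Longleftrightarrow\quad\max_{0\le j\le n-t}\,(j-\rho_{t+j})=0. \tag{4.4}$$

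Hence $w_t$ is determined by $\rho_t,\ldots,\rho_N$, whereas by (4.1), $Q_t(S)$ is determined by $\rho_1,\ldots,\rho_{t-1}$. The two are independent and bounded, so (4.2) gives

$$E[C_N(S)]=A(S)-\sum_{t=1}^{N+1}E[w_t]\,E[Q_t(S)]. \tag{4.5}$$

By (4.4), $P(\lambda_n=t)$ depends only on $n-t$. Therefore

$$E[T_t]=\sum_{k=0}^{N-t}P(\lambda_{t+k}=t)=\sum_{k=0}^{N-t}P(\lambda_N=N-k)\le1. \tag{4.6}$$

So $E[w_t]\ge0$ by (4.3). Each $E[Q_t(S)]$ is concave by Lemma 1, and hence (4.5) is convex. □

**Remarks.** JR note that their results extend to certain nonstationary systems. The present proof covers these extensions as well.

(a) Let the cost rates vary with $n$. If $\alpha^n(h_{1,n}+p_n)$ and $\alpha^nh_{2,n}$ are decreasing, the same collection of terms gives (4.3) with $h_{2,t-1}$ in place of $h_2$. Both theorems follow as before. In particular, $\alpha^n$ may be replaced by any nonnegative, decreasing sequence.

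(b) Let the $\rho_n$ be independent but not identically distributed. Equation (4.5) still holds, so it suffices to show $E[T_t]\le1$. Observe that $\lambda_n=t$ exactly when $t+L(t)\le n<t+1+L(t+1)$. If the lead times are stochastically decreasing in $t$, which is JR's condition, then

$$E[T_t]=\sum_{k=0}^{N-t}\big[P(L(t)\le k)-P(L(t+1)\le k-1)\big]\le\sum_{k=0}^{N-t}P(L(t)=k)\le1.$$

The same observation gives $T_t\le1+L(t+1)-L(t)$. It is therefore also enough that the *mean* lead times be finite and decreasing. The appendix gives a converse.

## 5. Infinite-Horizon Results

Convexity passes to random demands and infinite horizons by taking expectations and limits. In this section, expectations are over both demands and lead times, and convex functions may take the value $+\infty$.

**Assumption 3.** *Each $D_n$ has finite mean, and for each $t\ge1$ the vector $(D_0,\ldots,D_{t-1},\rho_1,\ldots,\rho_{t-1})$ is independent of $(\rho_t,\rho_{t+1},\ldots)$.*

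Given Assumption 2 and finite means, this covers fixed demands, any demand process independent of the lead times, and i.i.d. pairs $(\rho_n,D_n)$. Let $C_\infty(S)=\lim_NC_N(S)$, which exists because the costs are nonnegative.

**Theorem 4.** *(i) Under Assumption 1, if $h_2=0$, then $C_\infty(S)$ and $\limsup_NC_N(S)/N$ are convex in $S$ on every sample path, and so are their expectations.*

*(ii) Under Assumptions 1–3, for all $h_1,h_2,p\ge0$, the functions $E[C_N(S)]$, $E[C_\infty(S)]$, and $\limsup_NE[C_N(S)]/N$ are convex in $S$.*

**Proof.** Expectations and upper limits of nonnegative convex functions are convex, so (i) follows from Theorem 2.

For (ii), $Q_t(S)$ lies in $[0,tS]$ and, by (4.1), is a function of the first vector in Assumption 3. It is thus independent of $w_t$. The proof of Theorem 3, with $E[A(S)]$ in place of $A(S)$, shows that $E[C_N(S)]$ is convex. The other two functions are upper limits of convex functions, since $E[C_\infty(S)]=\lim_NE[C_N(S)]$ by monotone convergence. □

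The undiscounted cost in period $n$ is at most $(h_1+h_2)S+pD_n$. Hence $E[C_\infty(S)]$ is finite when $\alpha<1$ and the mean demands are bounded. When $\alpha=1$, the upper limits in Theorem 4 are long-run average costs. JR also identify the average cost with a stationary expectation under further assumptions. That Markov-chain argument is separate from convexity, and we do not repeat it.

## 6. Conclusion

JR's convexity theorem for Kaplan lead times follows from three facts. Cumulative orders are concave in $S$. The cost is an affine function of $S$ minus a weighted sum of cumulative orders. Finally, an order remains the latest one delivered for at most one period on average, independently of how much has been ordered up to the time it is placed. The first two facts alone give the sample-path theorem for $h_2=0$.

## Appendix. Necessity of the Condition on the Weights

This appendix is not needed for the theorems above. It shows that, for independent thresholds and positive lead times, the sign condition in our proof is exactly what convexity requires.

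**Proposition 5.** *In Assumption 2, let the $\rho_n$ be independent and at least $1$, but not necessarily identically distributed.*

*(i) Fix $N$, $\alpha$, $h_1$, $h_2$, and $p$. Then $E[C_N(S)]$ is convex for every fixed demand sequence if and only if $E[w_t]\ge0$ for $1\le t\le N$.*

*(ii) Suppose that $\alpha=1$, $h_2>0$, and the lead times have finite means. Then $E[C_N(S)]$ is convex for every $N$ and every fixed demand sequence if and only if $E[L(t+1)]\le E[L(t)]$ for all $t\ge1$.*

**Proof.** (i) Equation (4.5) uses only the independence of the $\rho_n$, and $w_{N+1}\ge0$ always holds. With Lemma 1, this gives sufficiency.

For necessity, fix $1\le t\le N$. Let $D_{t-1}=D_t=1$, let all other demands be zero, and take $0\le S\le2$. Then $Q_s=0$ for $s<t$, and $Q_t=\min(1,S)$. Since $\rho_t\ge1$, we have $\lambda_t<t$, so (4.1) gives $Q_{t+1}=\min(1+Q_t,S)=S$. There are no later sales, so $Q_s=S$ for all $s>t$. On $[0,2]$, the expected cost is therefore an affine function minus $E[w_t]\min(1,S)$. This is convex only if $E[w_t]\ge0$.

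(ii) When $\alpha=1$, we have $w_t=h_2(1-T_t)$ for $t\le N$. As $N\to\infty$, $T_t$ increases to $1+L(t+1)-L(t)$. The claim follows from (i) by monotone convergence. □
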